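# The cost of refuting a hypothesis space: length-bounded elementary formal systems with $n$ axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukouchi and Arikawa proposed that a discovery machine should either identify its target or refute its whole hypothesis space. They proved that this is possible in the limit for length-bounded elementary formal systems (EFSs) with at most $n$ axioms, and left refutability in MAT and PAC learning open. We answer both questions for this space. Facts concern strings of length at most $l$, and the machine's intermediate conjectures are length-bounded EFSs that may use auxiliary constants.

First we show that, for every fixed $n$, the space can be identified or refuted from equivalence queries in time polynomial in $l$. No complexity assumption is needed; as usual, the teacher's computation is not charged. Then we show that, for every sufficiently large fixed $n$ and conjectures with at most $m\ge n$ axioms, the optimal number of membership and equivalence queries is $2^{\Theta(nl/m)}$, up to a factor polynomial in $l$. Thus polynomially many queries suffice exactly when $m=\Omega(l/\log l)$. Finally, for such $n$, refutation from random facts is possible in polynomial time if and only if $\mathrm{BPP}=\mathrm{PSPACE}$.

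## 1. Introduction

A learning machine receives a hypothesis space together with a promise that the truth lies in it. A scientist has no such promise. Mukouchi and Arikawa [19] therefore argued that a machine for discovery must also be able to reject the whole space. Their main theorem supplies rich spaces for which this can be done: the languages defined by length-bounded EFSs with at most $n$ axioms, where the axioms may be arbitrarily long.

That theorem tells us only what happens eventually. Its authors were concerned with stopping a fruitless search in practice, and they ended their paper by leaving open refutability in learning from a minimally adequate teacher (MAT) [1] and in probably approximately correct (PAC) learning.

How many facts, then, and how much time does it take to refute their space? The answer depends on how complicated the machine's conjectures may be on the way to its verdict. We fix $n$, consider strings of length at most $l$, and allow auxiliary constants in conjectures. In (ii) and (iii) below, $n$ is at least a constant $n_0$.

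(i) The space can be identified or refuted from equivalence queries in deterministic polynomial time (Theorem 6). There is no restriction on variables, arities, bodies or recursion. Whenever an $n$-axiom theory of the target exists, the machine outputs one.

(ii) If conjectures have at most $m\ge n$ axioms, the optimal number of queries is $2^{\Theta(nl/m)}$, up to a polynomial factor (Theorem 12). The constants in the exponent do not depend on $n$ or $m$. The lower bound also holds for randomized machines, and for any other hypothesis language with equally few conjectures.

(iii) From random facts the space can be learned in polynomial time, but it can be refuted in polynomial time if and only if $\mathrm{BPP}=\mathrm{PSPACE}$ (Theorem 16).

By (ii), a machine that always conjectures a simplest unrefuted theory needs exponentially many queries. So does a machine that allows itself any constant multiple of $n$ axioms. Efficient refutation requires conjectures about $l/\log l$ times as complex as the theories under test.

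Earlier efficient algorithms treat restricted EFSs. Miyano et al. [18] considered hereditary EFSs with bounded numbers of variable occurrences. Sakamoto et al. [21] learned hereditary classes with queries stronger than those of a MAT. Matsumoto and Shinohara [17] introduced refutable PAC learning. Angluin [2] proved an exponential lower bound for pattern languages, but her argument fails once the empty language may be conjectured. Hellerstein et al. [7] characterized polynomial query complexity by small sets of refuting facts, called certificates. Hellerstein and Raghavan [8] used certificates to prove lower bounds for DNF formulas with hypotheses of limited size.

We use several known ideas. The upper bounds rest on halving [15] and on majority votes of a few sampled hypotheses [5, 14]. It is well known that an expressive hypothesis can hide a search (cf. [11]). The point of (i) is that a length-bounded EFS of polynomial size has enough room for this search at every string length, because the number of axioms is bounded. The lower bound combines certificates and Freivalds' test [6] with a counting argument. The two bounds in (ii) meet because an axiom of length $l$ can store, and give access to, $\Theta(l\log l)$ bits. The hardness in (iii) follows the methods of [10, 12, 25].

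Section 2 gives the definitions. Section 3 shows how EFSs with few axioms simulate machines. Sections 4, 5 and 6 prove (i), (ii) and (iii), respectively.

## 2. Preliminaries

We fix a finite alphabet $\Sigma\supseteq\{0,1\}$. Let $U_l$ be the set of nonempty strings over $\Sigma$ of length at most $l$, and let $[t]=\{1,\dots,t\}$. Logarithms are binary. Unspecified constants depend only on $\Sigma$.

Let $\Delta\supseteq\Sigma$ be a finite set of constants. A *term*, or *pattern*, is a nonempty string of constants and variables. Substitutions replace variables by terms. The *language* of a pattern is the set of its ground instances. An *atom* is an expression $A=q(\pi_1,\dots,\pi_r)$, and its length $\|A\|$ is the sum of the lengths of its terms.

An *EFS over $\Delta$* is a finite set of *axioms* $A\leftarrow B_1,\dots,B_h$ with $h\ge0$. A ground atom is *provable* if it is the head of a ground instance of an axiom all of whose body atoms are provable. An EFS is *length-bounded* if every axiom satisfies
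$$\|A\theta\|\ge\|B_1\theta\|+\dots+\|B_h\theta\|$$
for all substitutions $\theta$. Equivalently, the head is at least as long as the body, and each variable occurs in the head at least as often as in the body [3].

**Definition.** A *theory* is a length-bounded EFS over $\Sigma$. A *conjecture* is a length-bounded EFS over any finite $\Delta\supseteq\Sigma$. For a fixed unary predicate $p$, put
$$L(\Gamma)=\{w\in\Sigma^+\mid p(w)\text{ is provable from }\Gamma\},\qquad L_l(\Gamma)=L(\Gamma)\cap U_l .$$
The hypothesis space $\mathcal C(n,l)$ consists of the sets $L_l(\Gamma)$ for theories $\Gamma$ with at most $n$ axioms.

**Theorem 1** (Mukouchi and Arikawa [19]). *For every $n$ there is a machine which, from any complete presentation of any $L\subseteq\Sigma^+$, guesses theories with at most $n$ axioms and converges to one defining $L$ if one exists. Otherwise it refutes the space and stops.*

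**Definition.** Let the *target* $L$ be an arbitrary subset of $U_l$. A *fact* is a string with a sign telling whether it is in $L$. A *membership query* asks for the fact about a string. An *equivalence query* presents a conjecture $\Gamma$. The teacher answers 'yes' if $L_l(\Gamma)=L$, and otherwise returns a fact of its choice on which $L_l(\Gamma)$ is wrong.

A *discovery machine* for $\mathcal C(n,l)$ asks such queries and halts. If $L\in\mathcal C(n,l)$, it outputs a theory $\Gamma$ with at most $n$ axioms such that $L_l(\Gamma)=L$. Otherwise it refutes the space.

By $Q(n,m,l)$ we denote the least worst-case number of queries of a deterministic discovery machine whose conjectures have at most $m$ axioms.

**Lemma 2.** *There is an integer $c_1$ with the following properties, where $\beta(n,j)=c_1nj\lceil\log 2nj\rceil$.*

(a) *Conjectures with at most $m$ axioms define at most $2^{\beta(m,l)}$ sets $L_l(\Gamma)$.*

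(b) *Each bit string $e$ of length $\beta(n,j)$ codes a theory $\Gamma_e$ with at most $n$ axioms, and the sets $L_j(\Gamma_e)$ exhaust $\mathcal C(n,j)$. For $w\in U_j$, both $w\in L(\Gamma_e)$ and $w\notin L(\Gamma_e)$ can be verified in nondeterministic space $O(\beta(n,j))$.*

**Proof.** A proof of an atom of length at most $l$ uses no axiom with a longer head. Delete such axioms. Then repeatedly delete the axioms whose bodies contain a predicate that occurs in no head. At most $m$ predicates and $2ml$ auxiliary constants remain, and we number them.

An axiom whose head has length $\lambda$ has at most $\lambda$ variables. It can be written with at most $7\lambda$ tokens, each a predicate, variable, constant, comma or end mark. This proves (a) and gives the codes in (b). Strings that describe no length-bounded theory of this form code the empty theory. Note that each axiom of an $n$-axiom theory takes $O(\lambda\log 2n\lambda)$ bits.

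To verify $w\in L(\Gamma_e)$, keep a list of goals, initially $p(w)$. Repeatedly replace a goal by the body of a guessed ground instance having that goal as its head, until the list is empty. The total length of the goals never exceeds $j$, so space $O(\beta(n,j))$ suffices. The claim for nonmembership follows from the closure of nondeterministic space under complement [9, 23]. $\square$

## 3. EFSs that simulate machines

**Definition.** A *test machine* is a nondeterministic multitape Turing machine with a read-only binary *advice* tape and a write-only binary *test* tape. It runs with a set $W$ of strings. When it makes a test, the computation dies if the string on the test tape is not in $W$. Otherwise that tape is erased and the computation continues. The *space* of a computation counts the cells of the input and work tapes.

**Lemma 3.** *For every test machine $N$ there is a constant $c_N$ with the following properties. Let $N$ run with advice $\alpha$, and let $W$ be the union of the languages of $T\ge0$ patterns with constants in $\{0,1\}$.*

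(a) *For every integer $g\ge1$ there is a conjecture $\Gamma$ with at most $c_N^{\,g}(|\alpha|+1)(T+1)$ axioms such that $N$ accepts every string of $L(\Gamma)$, and $L(\Gamma)$ contains every $w\in\Sigma^+$ that $N$ accepts in space $g|w|$ with tests of length at most $|w|/2$. It can be constructed in time polynomial in $2^g$, $|\alpha|$ and the total length of the patterns.*

(b) *For all $s\ge\max(1,|\alpha|)$ and $i\ge c_Ns$ there is a theory $\Gamma$ with at most $c_N(T+1)$ axioms such that every string of $L(\Gamma)$ has the form $z0^i$ with $z$ accepted by $N$, and $L(\Gamma)$ contains $z0^i$ whenever $N$ accepts $z\in\Sigma^+$ in space $s$ with tests of length at most $s$.*

**Proof.** Consider first a nondeterministic program with a finite control and $r$ stacks. An instruction leads from a state $q$ to a state $q'$. It pushes a letter, pops a specified letter, checks that a stack is empty, or checks that the last stack holds a string of $W$.

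For the moment we allow empty terms, and variables $y_0,\dots,y_r$ that may be replaced by the empty string. We translate the instructions as follows, with one test axiom for each of the $T$ patterns $\pi$:

$$
\begin{aligned}
&\text{push } d: && q(y_00,\dots,y_h,\dots)\leftarrow q'(y_0,\dots,y_hd,\dots),\\
&\text{pop } d: && q(y_0,\dots,y_hd,\dots)\leftarrow q'(y_00,\dots,y_h,\dots),\\
&\text{empty}: && q(y_0,\dots,\varepsilon,\dots)\leftarrow q'(y_0,\dots,\varepsilon,\dots),\\
&\text{test}: && q(y_0,\dots,y_{r-1},\pi)\leftarrow q'(y_0,\dots,y_{r-1},\pi).
\end{aligned}
$$

For the accepting state $q$ we add $q(y_0,\dots,y_r)\leftarrow$. The first argument is a supply of spare letters. By induction on computations and on proofs, $q(0^i,w_1,\dots,w_r)$ is provable if and only if the program can accept from that configuration with the total height of its stacks never exceeding $i+\sum_h|w_h|$.

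We now eliminate empty strings. For each axiom and each subset of the $y_h$, erase the variables in the subset and regard the others as ordinary variables. Drop the empty arguments, and record their positions in the predicate name. Discard an axiom if its head has no argument left. This preserves the provability of atoms of positive length, and multiplies the number of axioms by at most $2^{r+1}$. Each nonempty body has the same variable occurrences and the same number of constants as its head, so the result is length-bounded.

(a) Simulate each input or work tape of $N$ by two stacks, and the test tape by the last stack. Keep the advice and the position of its head in the finite control. On the stacks for the input and work tapes, pack $2g$ symbols into one auxiliary constant, keeping fewer than $2g$ top symbols of each stack in the control. The program has $2^{O(g)}(|\alpha|+1)$ instructions.

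The program starts with $w$ on a separate stack and moves it to a packed stack, during which the total height never exceeds $|w|$. For a computation with the stated bounds, the packed stacks and the test stack each hold at most $|w|/2$ letters afterwards. Hence it suffices to add the axiom $p(x)\leftarrow q_0(\varepsilon,x,\varepsilon,\dots,\varepsilon)$ before eliminating empty strings.

(b) Treat the advice tape as a work tape, and code all tape symbols by blocks of fixed length over $\{0,1\}$. The program starts with $z$ and $\alpha$ on two stacks. It has a constant number of instructions and needs total height $O(s)$. Add the length-bounded axiom
$$p(x0^i)\leftarrow q_0(0^{i-|\alpha|},x,\alpha,\varepsilon,\dots,\varepsilon).\qquad\square$$

A constant string of length $t$ over $\Sigma$ holds only $O(t)$ bits. Repeated variables hold a factor of $\log t$ more.

**Definition.** A *record* consists of an integer *name* $\nu\ge0$, a nonempty bit string $\rho$, and an integer *width* $t\ge2$. Its *cost* is $P=\lceil|\rho|/(t\lfloor\log t\rfloor)\rceil$.

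**Lemma 4.** *A record of cost $P$ can be represented by $P$ patterns so that the following holds whenever $W$ is the union of the pattern languages of records with distinct names. There is a fixed subroutine which, given $\nu$ and $i\le|\rho|$, returns the $i$th bit of $\rho$ on every surviving computation. Some surviving computation uses space $O(t+\log(\nu+P+2))$ and a test of length $3t+O(\log(\nu+P+2))$. If $\nu$ names no record, no computation survives.*

**Proof.** Cut $\rho$ into $P$ pieces, padding the last. View the $e$th piece as a function $f:[t]\to[t]$, with $\lfloor\log t\rfloor$ bits for each value. Represent it by the pattern
$$\langle\nu\rangle\langle e\rangle\,0^t1\,x_{f(1)}\cdots x_{f(t)}\,x_1\cdots x_t ,$$
where $\langle\cdot\rangle$ is a prefix-free binary code of logarithmic length.

The subroutine guesses a width $t'$, and computes the piece $e$ and the argument $h$ that would hold the $i$th bit. It guesses $y\in[t']$ and a string $u\in\{0,1\}^{t'}$ with $u_h=1$. Let $v\in\{0,1\}^{t'}$ have its only 1 at position $y$. The subroutine tests $\langle\nu\rangle\langle e\rangle0^{t'}1uv$.

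Only the displayed pattern can match, and only if $t'=t$. Then every variable receives a single letter, so the test succeeds exactly when $u_j=v_{f(j)}$ for all $j$. A suitable $u$ exists if and only if $y=f(h)$. The required bit is read from $y$. $\square$

The axiom $p(x)\leftarrow p_1(x),p_2(x)$ is not length-bounded, so theories cannot be combined in the obvious way. Nevertheless, a vote costs only a constant factor in axioms.

**Lemma 5.** *There is a constant $c_2$ with the following property. For odd $k$ and theories $\Gamma_1,\dots,\Gamma_k$ with at most $n$ axioms each, one can construct a conjecture $\Gamma$ with at most $c_2nk$ axioms such that*

(a) *$L(\Gamma)$ agrees with the majority of the $L(\Gamma_i)$ on all strings of length at least $l_0$, where $l_0=O(n+\log k)$ depends only on $n$ and $k$;*

(b) *$L(\Gamma)$ agrees with the $L(\Gamma_i)$ on every string on which they are unanimous.*

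**Proof.** Put $l_0=c(n+\lceil\log k\rceil)$ for a large integer $c\ge24$. Remove useless axioms and number the predicates as in Lemma 2. Store the $e$th axiom of $\Gamma_i$ in a record named by the pair $(i,e)$. If its head has length $\lambda$, give the record the width $t=\lfloor\max(\lambda,l_0)/12\rfloor$. Since $\lambda,n\le24t$, this record has $O(t\log t)$ bits, and so its cost is $O(1)$. Store $k$ in one more record, of width $\lfloor l_0/12\rfloor$. Altogether we use $T=O(nk)$ patterns.

On input $w$ of length $j$, a fixed test machine $N$ reads $k$ and guesses $(k+1)/2$ indices $i\in[k]$ in increasing order. For each of them it verifies that $p(w)$ is provable from $\Gamma_i$. To verify an atom $A$, it proceeds as follows.

1. It guesses an axiom and the arguments of a ground body. In these arguments and in $A$, it marks the segments corresponding to the symbols of the axiom.
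2. Reading the axiom token by token, it checks the head predicate, the argument boundaries and the constants. It also checks that any two occurrences of a variable have equal nonempty segments.
3. If the body is empty, it succeeds. Otherwise it recursively verifies all body atoms except a longest one, replaces $A$ by that one, and returns to step 1.

By Lemma 4, $N$ accepts only strings that belong to a majority of the languages. Conversely, let $w$ be such a string with $j\ge l_0$, and let $N$ follow correct proofs. The predicates of the body atoms need not be stored, since they can be read again. Hence one level of the recursion takes space $O(\|A\|+\log 2nj)$. Each recursive call at least halves the length of the atom. The total space is therefore
$$O(j+\log j\cdot\log 2nj+\log k)=O(j).$$
Every axiom used has $\lambda\le j$. Thus the tests have length at most $j/4+O(\log 2nk)\le j/2$, provided $c$ is large.

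Apply Lemma 3(a) with constant $g$ and empty advice. We obtain a conjecture with $O(nk)$ axioms whose language is contained in the majority and satisfies (a).

Finally, add a copy of $\Gamma_1$ with fresh predicates, in which $p$ becomes $p_1$. For each $d\in\Sigma$, add
$$p(d)\leftarrow p_1(d),\qquad p(dy)\leftarrow s_1(d,y),$$
$$s_h(x,dy)\leftarrow s_{h+1}(xd,y)\quad(h<l_0-2),\qquad s_h(x,d)\leftarrow p_1(xd)\quad(h\le l_0-2).$$
These $O(n+l_0)$ axioms add exactly the strings of $L(\Gamma_1)$ shorter than $l_0$. Thus (a) is preserved and (b) holds. $\square$

## 4. Refutation in polynomial time

On strings of length $j$, a theory is determined by $O(n\log 2nj)$ bits per letter. For fixed $n$, that many bits fit into one letter of an alphabet of polynomial size. A conjecture can therefore search the whole hypothesis space while it examines a string.

**Theorem 6.** *There is a deterministic discovery machine for $\mathcal C(n,l)$ that asks $O(nl^2\log 2nl)$ equivalence queries and no membership queries, and runs in time $(2nl)^{O(n)}$.*

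**Proof.** Let $S$ be a list of facts. For $j\le l$, let $V_j(S)$ be the set of codes $e$ of length $\beta(n,j)$ such that $L(\Gamma_e)$ agrees with the facts of $S$ about strings of length $j$. Put
$$H_S=\{w\in U_l\mid w\in L(\Gamma_e)\text{ for more than half of the }e\in V_{|w|}(S)\}.$$

Write $\beta=\beta(n,l)$. If some code $e$ of length $\beta$ satisfies $L_l(\Gamma_e)=H_S$, take the first such $e$ and put $y_0y_1\cdots y_\beta=1e$. Otherwise let all $y_i$ be 0. Define $H_{S,i}$ to be $H_S$ if $y_i=0$, and $H_S$ with the membership of $0^l$ reversed if $y_i=1$.

**Claim.** *If $S$ has $(2nl)^{O(1)}$ entries, conjectures defining $H_S$ and $H_{S,i}$ can be constructed in time $(2nl)^{O(n)}$.*

*Proof of the claim.* Let the advice $\alpha$ contain $n,l,S$ and, in the second case, $i$. Inputs longer than $l$ are rejected. For an input of length $j\le l$, membership in $H_S$ is decided by running through all codes of length $\beta(n,j)$, checking each against $S$, and keeping two counters. Each question of the form $u\in L(\Gamma_e)$ is settled by guessing the answer and verifying it by Lemma 2(b). This takes space $O(\beta(n,j)+\log|\alpha|)$.

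The bit $y_i$ is needed only on the input $0^l$. It is computed by running through all codes of length $\beta$ and comparing each with $H_S$ on every string of $U_l$. This takes space $O(\beta+\log|\alpha|)$.

Thus a fixed test machine accepts the required set, without tests, in space $g|w|$, where $g=O(n\log 2nl+\log|\alpha|)$. Lemma 3(a) gives the conjecture. $\square$

Now consider the procedure in Fig. 1.

```
Procedure DM(n, l);
begin
  S := the empty list;
  while the query for H_S returns a fact about a string w do begin    (1)
    append the fact to S;
    if S has more than β(n,|w|) entries about strings of length |w|
      then refute the space and stop;
  end;
  for i := 0 to β(n,l) do                                             (2)
    if the query for H_{S,i} returns 'yes' then y_i := 0 else y_i := 1;
  if y_0 = 0 then refute the space
  else output the theory coded by y_1 ... y_β;
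end.
```
*Fig. 1. A discovery machine that runs in polynomial time.*

A counterexample of length $j$ contradicts at least half of $V_j(S)$. Hence $V_j(S)$ is empty after $\beta(n,j)+1$ such counterexamples, and a refutation in loop (1) is correct by Lemma 2(b). In particular, the loop receives at most $\sum_{j\le l}(\beta(n,j)+1)$ counterexamples.

If loop (1) ends with 'yes', then $H_S$ is the target. The teacher then accepts $H_{S,i}$ if and only if $y_i=0$. So loop (2) recovers the bits $y_i$, and the verdict is correct. The time bound follows from the claim. $\square$

The machine never evaluates its conjectures; that work falls to the teacher. Evaluation is already PSPACE-hard for theories with a constant number of axioms, by Lemma 3(b).

The length bound need not be given. In the *unbounded* MAT model [1], the target is any subset of $\Sigma^+$, and equivalence means equality of whole languages.

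**Corollary 7.** *For each fixed $n$, there is a machine in the unbounded MAT model that always halts, outputs a theory of the target with at most $n$ axioms if one exists, and otherwise refutes the space. At every moment, its running time is polynomial in the length of the longest counterexample so far.*

**Proof.** Let $B$ simulate the machine of Theorem 1, supplying its data by membership queries and submitting each guess as an equivalence query. It stops at a 'yes' or a refutation. Thus $B$ reaches a correct verdict in finitely many steps.

Run $\mathrm{DM}(n,l)$, starting with $l=1$. If it refutes, we refute. If it outputs a theory, submit that theory, and output it if the answer is 'yes'. Otherwise the counterexample is longer than $l$.

Whenever a counterexample longer than $l$ arrives, during or after a run of DM, replace $l$ by its length, perform one step of $B$, and restart DM. If $B$ stops, adopt its verdict. (This slow simulation is a familiar device; cf. [20].)

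There are at most $l$ restarts, which gives the time bound. There cannot be infinitely many, because $B$ stops. $\square$

## 5. Refutation by conjectures with few axioms

The conjectures of Section 4 have many more than $n$ axioms. We now determine how far they can be reduced. In this section, a randomized machine may err with probability at most $1/3$ for each target and teacher.

**Lemma 8** (Based on [7]). *Let $\mathcal C\subseteq\mathcal H$ be families of sets, and let $L\notin\mathcal H$. Suppose there is a random $C\in\mathcal C$ that differs from $L$ at each fixed point with probability at most $\varepsilon$. Then every randomized discovery machine for $\mathcal C$ with conjectures in $\mathcal H$ needs at least $1/(3\varepsilon)$ queries in the worst case.*

**Proof.** Let the machine ask at most $q$ queries. Fix a teacher for $L$. It never answers 'yes', and the machine refutes $\mathcal C$ with probability at least $2/3$. Let the teacher for $C$ give the same answer as this teacher whenever that answer is valid for $C$.

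Fix the machine's random bits. The dialogue for $L$ contains at most $q$ facts. With probability at least $1-q\varepsilon$ they all hold for $C$, and then the two dialogues coincide. Averaging gives $1/3\ge2/3-q\varepsilon$. $\square$

We need so many such sets $L$ that $\mathcal H$ cannot contain them all. We obtain them by approximating a system of $k$ linear equations with one random combination of the equations.

**Lemma 9.** *Let $R,k,\kappa\ge1$, let $F$ be the field with $2^\kappa$ elements, and put $Z=[R]\times F^k\times F^k$. For a list $A=(A_1,\dots,A_R)$ of $k\times k$ matrices and a row vector $r\in F^k$, put*
$$K_A=\{(h,u,v)\in Z\mid v=A_hu\},\qquad K_{A,r}=\{(h,u,v)\in Z\mid rv=(rA_h)u\}.$$
*There are $2^{Rk^2\kappa}$ different sets $K_A$. For uniformly random $r$, the set $K_{A,r}$ differs from $K_A$ at each fixed point with probability at most $2^{-\kappa}$.*

**Proof.** The set $K_A$ determines $A$, and $K_A\subseteq K_{A,r}$. If $v\ne A_hu$, then $r(v-A_hu)$ is uniform in $F$. $\square$

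Note that $K_{A,r}$ is described by $r,rA_1,\dots,rA_R$. These take only $(R+1)k\kappa$ bits.

**Theorem 10.** *There are constants $n_0$ and $c>0$ with the following property. Let $n_0\le n\le l$ and $\mu\ge1$. Let $\mathcal H\supseteq\mathcal C(n,l)$ be any family of subsets of $U_l$ with $\log|\mathcal H|\le\mu\,nl\log l$. Then every randomized discovery machine for $\mathcal C(n,l)$ with conjectures in $\mathcal H$ needs at least $2^{cl/\mu-3}$ queries.*

**Proof.** Code the elements of $Z$ by binary strings $z$ of length $\lceil\log R\rceil+2k\kappa$. Let $N$ be a test machine whose advice consists of $R,k,\kappa$ and an irreducible polynomial defining $F$. It rejects any input that is not such a code. On $(h,u,v)$, it reads $r$ and $rA_h$ from a record of width $d$ holding $r,rA_1,\dots,rA_R$, and accepts if $rv=(rA_h)u$.

Suppose that $k\kappa\le d$, $R\le l^2$ and $\log l\le d$. By Lemma 4, the lengths of the input, the advice and the tests, and also the space needed, are then at most $c_3d$ for a constant $c_3$.

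With the constant $c_N\ge1$ of Lemma 3, put
$$d=\Big\lfloor\frac{l}{c_3(c_N+1)}\Big\rfloor,\qquad T=\lfloor n/c_N\rfloor-1,\qquad R=T\lfloor\log d\rfloor-1 .$$
If $n_0$ is large, then $R\le l^2$ and $\log l\le d$. Moreover, $d\ge\gamma l$ and $R\ge\gamma n\log l$ for a constant $\gamma\in(0,1]$. Put
$$k=\lceil3\mu/\gamma^2\rceil,\qquad \kappa=\lfloor d/k\rfloor,\qquad c=\gamma^3/4 .$$
Then $\kappa\ge cl/\mu-1$. If $\kappa=0$, the asserted bound is less than 1 and there is nothing to prove. So assume $\kappa\ge1$, whence $d/2\le k\kappa\le d$.

Identify $z\in Z$ with the string $z0^i$ of length $l$. Here $i\ge c_Nc_3d$. The record has at most $Td\lfloor\log d\rfloor$ bits, so its cost is at most $T$. By Lemma 3(b), each $K_{A,r}$ is exactly the language of a theory with at most $c_N(T+1)\le n$ axioms.

On the other hand,
$$Rk^2\kappa\ \ge\ Rkd/2\ \ge\ \tfrac32\,\mu\,nl\log l\ >\ \log|\mathcal H| .$$
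Hence some $K_A$ lies outside $\mathcal H$. By Lemmas 8 and 9, at least $2^\kappa/3\ge2^{cl/\mu-3}$ queries are needed. $\square$

The matching upper bound uses small votes.

**Lemma 11** (Based on [5, 14]). *Let $V$ be a nonempty family of subsets of a nonempty finite set $U$. Let $k$ be odd, and put $\delta=\frac14(2|U|)^{-2/k}$. There are $k$ members of $V$, with repetition allowed, whose majority agrees at every point with at least a fraction $\delta$ of $V$.*

**Proof.** Draw the members independently and uniformly. At a fixed point, at most one of the two values is taken by less than a fraction $\delta$ of $V$. The majority takes that value with probability at most $2^k\delta^{k/2}=1/(2|U|)$. Now sum over the points. $\square$

**Theorem 12.** *There are constants $n_0$ and $c,C>0$ such that, whenever $n_0\le n\le l$ and $n\le m$,*
$$2^{\,c\,nl/m-3}\ \le\ Q(n,m,l)\ \le\ (2^nl)^{C}\,2^{\,C\,nl/m}.$$
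*The lower bound also holds for randomized machines. The upper bound is attained with equivalence queries alone.*

**Proof.** (I) *The lower bound.* We may assume $c\le1$, so the bound is trivial if $m>l^2$. Otherwise, let $\mathcal H$ consist of the sets defined by conjectures with at most $m$ axioms. By Lemma 2(a), $\log|\mathcal H|=O(ml\log l)$. Apply Theorem 10 with $\mu=O(m/n)$.

(II) *The upper bound.* The machine keeps the family $V$ of members of $\mathcal C(n,l)$ that agree with the facts received. It refutes when $V$ becomes empty. After a 'yes' it knows the target, and finds its verdict by exhaustive search.

If $m<c_2n$, it conjectures any member of $V$. No counterexample is repeated, so $|U_l|+1=2^{O(nl/m)}$ queries suffice.

Otherwise, let $k$ be the largest odd integer not exceeding $\min\{l,m/(c_2n)\}$. The machine selects $k$ members of $V$ by Lemma 11, and submits the conjecture of Lemma 5 for them. This conjecture has at most $m$ axioms.

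By Lemma 5(b), no string is a counterexample twice. Hence there are at most $|U_{l_0}|=(2^nl)^{O(1)}$ counterexamples shorter than $l_0$. By Lemma 5(a), every other counterexample removes at least a fraction $\delta$ of $V$. Their number is therefore at most $\delta^{-1}\beta(n,l)+1$. Finally,
$$\delta^{-1}=4(2|U_l|)^{2/k}\le64\,|\Sigma|^{2l/k}=2^{O(1+nl/m)}.\qquad\square$$

**Corollary 13.** *Fix $n\ge n_0$.*

(a) *For any function $m(l)\ge n$, the number $Q(n,m(l),l)$ is bounded by a polynomial in $l$ if and only if $m(l)=\Omega(l/\log l)$.*

(b) *In the unbounded MAT model, no machine whose conjectures have a bounded number of axioms can identify or refute the space with a number of queries polynomial in the length of the longest counterexample.*

**Proof.** Part (a) is immediate from Theorem 12. For (b), note that the languages $K_A$ and $K_{A,r}$ in the proof of Theorem 10 consist of strings of length $l$. The teacher for $K_A$ can always return a counterexample of length at most $l$. Hence the same proof applies. $\square$

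The trade-off is not peculiar to counting axioms.

**Corollary 14.** *Let $l$ be large, $l^2\le s\le2^{l/4}$ and $1\le\mu\le l$. Consider the space of Boolean circuits with $l$ inputs and at most $s$ binary gates, and allow conjectures with at most $\mu s$ gates. The least number of queries that identifies or refutes this space lies between $2^{\Omega(l/\mu)-3}$ and $s^{O(1)}2^{O(l/\mu)}$.*

**Proof.** A majority of $k$ circuits has $ks+O(k)$ gates, so the upper bound follows from Lemma 11 as before.

For the lower bound, let $R$ be the largest power of two not exceeding $(s\log s)/l$. Put $d=\lfloor\gamma l\rfloor$ and $\kappa=\lfloor d/k\rfloor$, where again we may assume $\kappa\ge1$. Every Boolean function of $\log R$ bits has a circuit with $O(R/\log R)$ gates [16]. Hence $K_{A,r}$ has a circuit with $O(dR/\log R+d^2)$ gates and at most $\log R+2d$ inputs. For a small constant $\gamma$, these numbers are at most $s$ and $l$, respectively.

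There are $2^{\Omega(ks\log s)}$ sets $K_A$ and $2^{O(\mu s\log s)}$ conjectures. So some $K_A$ is not a conjecture for a suitable $k=O(\mu)$, and Lemma 8 applies. $\square$

## 6. Comparison with PAC refutation

**Definition** (cf. [17]). A *PAC discovery machine* receives $l,\varepsilon,\delta$. It draws facts about an arbitrary target $L\subseteq U_l$ from an arbitrary unknown distribution on $U_l$. With probability at least $1-\delta$, either it outputs a conjecture of error at most $\varepsilon$, or it refutes the space and $L\notin\mathcal C(n,l)$. A *PAC learning machine* must meet this requirement only for $L\in\mathcal C(n,l)$. Polynomial time means time polynomial in $l$, $1/\varepsilon$ and $1/\delta$.

**Theorem 15** (Trevisan and Vadhan [24]). *There is a PSPACE-complete Boolean function $f$ whose restrictions $f_s$ to $\{0,1\}^s$ have the following properties.*

(a) *$f_s$ is computable in polynomial time with an oracle for $f$ on shorter inputs.*

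(b) *For some constant $a$, a randomized polynomial-time algorithm computes $f_s$ on every input, with probability at least $2/3$, from any oracle that differs from $f_s$ on at most a fraction $s^{-a}$ of the inputs.*

**Theorem 16.** *For every sufficiently large fixed $n$, the spaces $\mathcal C(n,l)$ have*

(a) *a polynomial-time PAC learning machine;*

(b) *a PAC discovery machine that draws $O((nl\log 2nl+\log(1/\delta))/\varepsilon)$ facts and outputs only theories with at most $n$ axioms;*

(c) *a polynomial-time PAC discovery machine if and only if $\mathrm{BPP}=\mathrm{PSPACE}$.*

**Proof.** We use the following bound of Blumer et al. [4]. For a finite family $\mathcal H$, with probability at least $1-\delta$, every member consistent with a sample of $O((\log|\mathcal H|+\log(1/\delta))/\varepsilon)$ facts has error at most $\varepsilon$.

(a) Given a sample $S$, classify the strings of length $j$ by the first code in $V_j(S)$. This rule is consistent with $S$, and it belongs to a family of at most $2^{l\beta(n,l)}$ sets. A conjecture for it is constructed in polynomial time as in the claim in Theorem 6.

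(b) Output a theory whose code is consistent with the sample, or refute if there is none.

(c) Whether a given bit string extends to a consistent code is decidable in polynomial space. So if $\mathrm{BPP}=\mathrm{PSPACE}$, the search in (b) takes randomized polynomial time.

Conversely, let $M$ be a polynomial-time PAC discovery machine. Apply Lemma 3(b) to a machine for $f$ with advice $s$ and no tests. For $n$ large enough, it gives
$$\{z0^i\mid z\in\{0,1\}^s,\ f_s(z)=1\}\in\mathcal C(n,l),$$
where $i$ and $l=s+i$ are polynomials in $s$. Fix $\varepsilon=1/4$ and $\delta=1/10$. Let $t$ be a polynomial bound on the number of bits that $M$ outputs, and let $J$ be the least power of two with $J\ge8(t+4)$.

We define a test on lists $(z_1,y_1),\dots,(z_J,y_J)$ of labelled strings. It rejects if some string has both labels. Otherwise it runs $M$ on uniformly chosen entries of the list, padded with $0^i$, and accepts if $M$ outputs a conjecture.

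If $y_h=f_s(z_h)$ for all $h$, the test accepts with probability at least $0.9$. Now let the labels be independent random bits. By Hoeffding's inequality, the probability that some possible output of $M$ fits three quarters of them is at most $2^{t+1}e^{-J/8}<0.1$. So the test accepts with probability at most $0.2$.

We turn the test into a predictor, following Vadhan [25]. Draw the $z_h$ independently from any distribution. Let $p_h$ be the acceptance probability when the first $h$ labels are true and the others are random, so that $p_J-p_0\ge0.7$. To predict $f_s(z)$, place $z$ with a random label $y$ at a uniformly chosen position $h$. Fill the earlier positions with true examples and the later ones with randomly labelled examples. Answer $y$ if the test accepts, and $1-y$ otherwise. The answer is correct with probability
$$\frac12+\frac1J\sum_{h=1}^J(p_h-p_{h-1})\ \ge\ \frac12+\frac{0.7}{J}.$$

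Fixing the examples and random bits gives a circuit. By generating polynomially many such circuits and testing them on fresh examples, we find one with advantage $\Omega(1/J)$, with high probability. This works for every distribution. Hence boosting [22] yields, in polynomial time and from uniform examples, a circuit for $f_s$ with error at most $s^{-a}$. We amplify the algorithm of Theorem 15(b) and fix its random bits. This gives a circuit that computes $f_s$ exactly, with failure probability as small as any inverse polynomial.

As in [10, 12], we construct these circuits for $s=1,2,\dots$ in turn. By Theorem 15(a), the earlier circuits label the examples for the next one. Each circuit is built from labelled examples alone, so its size is polynomial and does not depend on the sizes of the earlier circuits. Thus $f\in\mathrm{BPP}$. $\square$

## 7. Concluding remarks

Mukouchi and Arikawa distinguished discovery from learning by the ability to refute a hypothesis space. For their own space the distinction has a computational counterpart. From random facts, learning by length-bounded conjectures takes polynomial time, while refutation is as hard as PSPACE. With a teacher, refutation takes polynomial time too, but only for a machine that is willing to try conjectures far outside the space. Theorem 12 determines, up to constants in the exponent, the number of queries that each limit on those conjectures costs.

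Some questions remain. Our upper bounds use auxiliary constants, and we do not know whether these can be avoided. The lower bounds hold with or without them. The machine of Theorem 6 uses $(2nl)^{O(n)}$ axioms, whereas the machine of Theorem 12 uses few axioms but is not time-efficient. We do not know whether one machine can have both advantages. Finally, our lower bounds require $n\ge n_0$, so they do not settle the smallest spaces, such as that of the pattern languages.
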